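\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\pp}{\partial}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf A Sharp Regularity Threshold for Monotone Order\\ in Nonlinear Parabolic PDE on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study order preservation for nonlinear parabolic equations on metric graphs whose edges are coupled by flow balance and by time-dependent compatibility laws, such as compressors. We consider bounded weak solutions with density gradient in $L^p$ and flow in $L^{p'}$. The dissipation law may be measurable in time and space, and is subject to a standard monotonicity inequality. We prove order preservation and an $L^1$ estimate when the compatibility laws are $C^{1,1}$ and uniformly increasing in the density and, as $C^1$-valued functions of time, have bounded variation or H\"older exponent above $\gamma_*=(p-1)/(3p-2)$. Multiplicative compressors away from vacuum need no time regularity, and neither do vertices with integrable end flows. We then prove that $\gamma_*$ is sharp in this class for every $1<p<\infty$. For each $\gamma<\gamma_*$ we construct a star graph, an admissible dissipation law and $C^\gamma$ compatibility laws for which order preservation and uniqueness both fail. Applications to robust control of gas networks are discussed.
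\end{abstract}

\section{Introduction}

A network flow is monotone if larger injections produce larger densities. For such a flow, two extreme scenarios certify feasibility for a whole interval of uncertain loads. This was established for steady states in \cite{VMC} and for lumped-element dynamics in \cite{ZMVC}. Misra, Vuffray, Zlotnik and Chertkov \cite{MVZC} proved it for parabolic PDE on metric graphs with time-dependent actuators at the vertices; see also \cite{MVZ}. Their theorem requires $C^2$ solutions and controls, and it assumes uniqueness and stability under perturbation. It therefore leaves out switching controls, rough coefficients and weak solutions.

For weak solutions on Euclidean domains, comparison is usually derived from $L^1$ estimates \cite{AL,Otto,CW}. Weak solutions of the parabolic gas model are studied in \cite{SK,EG}. On graphs, the closest result is that of Maz\'on and Toledo \cite{MT}, who use accretive operators to prove existence and uniqueness for doubly nonlinear equations with an edge-dependent $p$-Laplacian. Their edge laws and compatibility laws do not depend on time. Arendt, Dier and Kramar Fijav\v{z} \cite{ADK} treat linear diffusion with time-dependent Kirchhoff weights, for states that are continuous at the vertices. A time-dependent actuator causes a different difficulty. The difference of two solutions jumps at the vertex by a varying factor, so its truncations are not test functions, and the flows at the edge ends are only distributions in time.

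Here we determine how much time regularity the actuators need. Theorem~\ref{thm:order} gives order preservation, with an $L^1$ estimate, for bounded finite-energy solutions under a monotonicity inequality on the edges. For $C^{1,1}$, uniformly increasing compatibility laws it requires
\[
\gamma_*=\frac{1}{2+p'}=\frac{p-1}{3p-2}
\]
derivatives in time, in a Sobolev sense. This is $1/4$ for linear diffusion and $1/5$ for turbulent gas flow. The theorem contains that of \cite{MVZC}, and uniqueness and $L^1$ stability become conclusions. Theorem~\ref{thm:sharp} shows that the exponent cannot be lowered for any $p$. Below it, arbitrarily small oscillations of the actuators can separate a constant state into a surplus and a deficit. The example uses a specially constructed dissipation law, measurable in $(t,x)$, and a vertex whose degree depends on the exponents.

Several tools are borrowed. The truncation argument and the form of the monotonicity inequality come from \cite{AL,Otto,CW}. The half time derivative and its estimate by the Hilbert transform go back to Kaplan \cite{Kaplan}; see Fontes \cite{Fontes} for $p\ne2$. The trace theorem is classical interpolation theory \cite{Triebel}. The counterexample is in the spirit of Depauw's cascade from infinitely small scales \cite{Depauw}, and it reduces a defect by successively faster oscillations, as in convex integration \cite{DS}.

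Section~\ref{sec:form} gives the model and both theorems, which are proved in Sections~\ref{sec:order} and~\ref{sec:sharp}. Section~\ref{sec:app} treats applications and Section~\ref{sec:conc} concludes.

\section{Finite-Energy Flows on Metric Graphs}\label{sec:form}

Let $\Gamma$ be a finite metric graph without loops, with vertices $\cV$ and edges $\cE$. An edge $e$ is identified with $I_e=[0,L_e]$. We write $e\sim j$ if $e$ is incident to $j$, and $\rho_e(t,j)$ for the value of $\rho_e$ at that end. The edge densities $\rho_e$, flows $\phi_e$ and nodal densities $\rho_j$ obey
\begin{gather}
\pp_t\rho_e+\pp_x\phi_e=0,\qquad \sum_{e\sim j}\phi_{ej}=q_j, \label{eq:mass}\\
\phi_e+f_e(t,x,\rho_e,\pp_x\rho_e)=0,\qquad \rho_e(t,j)=\alpha_{ej}(t,\rho_j(t)). \label{eq:laws}
\end{gather}
Here $\phi_{ej}$ is the flow from $j$ into $e$ and $q_j\in L^1(0,T)$ is the injection. The compatibility function $\alpha_{ej}(t,r)$ is measurable in $t$ and strictly increasing in $r$. We impose the flow balance only on a subset $\cS\subseteq\cV$, since densities will be compared directly at the other vertices.

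Fix $1<p<\infty$ and put $p'=p/(p-1)$, $\gamma_*=1/(2+p')$ and $\nu=1+2/p'$. In Theorem~\ref{thm:order} these exponents may vary from edge to edge.

\begin{definition}
A finite-energy solution consists of bounded measurable $\rho_j$ and bounded $\rho_e\in C([0,T];L^1(I_e))$, with $\pp_x\rho_e\in L^p$ and $\phi_e\in L^{p'}$ on $(0,T)\times I_e$, such that \eqref{eq:laws} holds almost everywhere and
\begin{equation}\label{eq:weak}
\int_0^T\!\!\int_\Gamma(\rho\,\pp_t\psi+\phi\,\pp_x\psi)+\sum_{j\in\cS}\int_0^Tq_j(t)\psi(t,j)\,dt=0
\end{equation}
for every Lipschitz $\psi$ on $[0,T]\times\Gamma$ that vanishes near $t=0,T$ and on $\cV\setminus\cS$.

The solution has integrable end flows at $j$ if there are $\phi_{ej}\in L^1(0,T)$ with sum $q_j$ such that \eqref{eq:weak} also holds for $\psi$ with a jump at $j$, once $q_j\psi(t,j)$ is replaced by $\sum_{e\sim j}\phi_{ej}\psi_e(t,j)$.
\end{definition}

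\begin{assumption}\label{ass}
Two finite-energy solutions $\rho^{(1)},\rho^{(2)}$ are given, with the same $f_e$ and $\alpha_{ej}$, and with all edge and nodal densities in a compact interval $U$. Put $w=\rho^{(2)}-\rho^{(1)}$.
\begin{itemize}
\item[(i)] \emph{Edges:} $(\phi^{(2)}-\phi^{(1)})\,\pp_xw\le G|w|$ for some nonnegative $G\in L^1((0,T)\times\Gamma)$.
\item[(ii)] \emph{Vertices:} each $j\in\cS$ is of one of the following types.
\begin{itemize}
\item[(a)] For all $e\sim j$, the functions $\alpha_{ej}(t,\cdot)$ are bounded in $C^{1,1}(U)$, satisfy $\pp_r\alpha_{ej}\ge c>0$ on $U$, and
\begin{equation}\label{eq:reg}
\int_0^T\!\!\int_0^T\frac{\|\alpha_{ej}(t,\cdot)-\alpha_{ej}(t',\cdot)\|_{C^1(U)}^{\nu}}{|t-t'|^{1+\nu\gamma_*}}\,dt\,dt'<\infty .
\end{equation}
\item[(b)] For all $e\sim j$, $\alpha_{ej}(t,r)=a_{ej}(t)r$ with $a_{ej}>0$ measurable. One of the two solutions has $\rho_e(t,j)\ge c>0$ for all $e\sim j$.
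\item[(c)] Both solutions have integrable end flows at $j$.
\end{itemize}
\end{itemize}
\end{assumption}

Part (i) holds for every pair of finite-energy solutions if $f=f_e(t,x,u,v)$ and $\tilde f=f_e(t,x,\tilde u,\tilde v)$ satisfy
\begin{equation}\label{eq:struct}
(f-\tilde f)(v-\tilde v)\ge-|u-\tilde u|\Big(k(t,x)+C\big(|v|^p+|\tilde v|^p+|f|^{p'}+|\tilde f|^{p'}\big)\Big)
\end{equation}
for all $u,\tilde u\in U$ and $v,\tilde v\in\bR$, with $k\in L^1$. Condition \eqref{eq:reg} holds if $t\mapsto\alpha_{ej}(t,\cdot)\in C^1(U)$ is H\"older continuous with exponent $\gamma>\gamma_*$. Since $\nu\gamma_*=1/p'<1$, it also holds if this map has bounded variation. A vertex of degree one is always of type (c).

\begin{theorem}\label{thm:order}
Let Assumption~\ref{ass} hold, and let $\rho_j^{(1)}\ge\rho_j^{(2)}$ almost everywhere for $j\notin\cS$. Then for every $t\in[0,T]$,
\begin{equation}\label{eq:main}
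\int_\Gamma\big(\rho^{(2)}-\rho^{(1)}\big)^+(t)\le\int_\Gamma\big(\rho^{(2)}-\rho^{(1)}\big)^+(0)
+\sum_{j\in\cS}\int_0^t\big(q_j^{(2)}-q_j^{(1)}\big)\mathbf 1_{\{\rho_j^{(2)}>\rho_j^{(1)}\}}\,ds .
\end{equation}
In particular, if $\rho^{(1)}\ge\rho^{(2)}$ at $t=0$ and $q_j^{(1)}\ge q_j^{(2)}$ for $j\in\cS$, then $\rho^{(1)}\ge\rho^{(2)}$ at all times.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $1<p<\infty$, $0<\gamma<\gamma_*$ and $U=[\frac12,\frac32]$. There are $n$ and $T>0$ such that, for every $\delta>0$, the star with $n$ unit edges carries a system \eqref{eq:mass}--\eqref{eq:laws} with the following properties.
\begin{itemize}
\item[(i)] Each $f_e$ is measurable in $(t,x)$, continuous in $(u,v)$, strictly increasing in $v$, and satisfies \eqref{eq:struct}.
\item[(ii)] At the center, $\alpha_e(t,r)=1+a_e(t)(r-1)$ for $r\in U$, with $\|a_e-1\|_{C^\gamma[0,T]}\le\delta$. At the leaves, $\alpha_e(t,r)=r$.
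\item[(iii)] For $\cS=\cV$, zero injections and initial density $1$, there are two finite-energy solutions with values in $U$. One is constant. The other is continuous on each $[0,T]\times I_e$, and at time $T$ it takes values both above and below $1$.
\end{itemize}
\end{theorem}

Thus the example meets every hypothesis of Theorem~\ref{thm:order} except \eqref{eq:reg} at the center.

In the setting of \cite{MVZC} the solutions are classical and $f_e$ is increasing in $v$. The proof there differentiates $f_e$, so we read it as a $C^1$ function. Part (i) of Assumption~\ref{ass} then holds with bounded $G$, and every vertex is of type (c). Hence Theorem~\ref{thm:order} recovers \cite[Theorem 1]{MVZC} without its uniqueness and stability hypotheses. Type (c) needs only the usual $L^1$ argument. The new content lies in types (a) and (b) and in Theorem~\ref{thm:sharp}. As in \cite{MVZC}, we compare given solutions and do not prove a general existence theorem.

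\section{Proof of Order Preservation}\label{sec:order}

\subsection{Half Derivatives and Traces}

We divide $w$ by a weight that removes its jumps at the vertices, and show that the time variation of the weight does not contribute to the $L^1$ balance.

For an interval $I$, let
\[
\sH=H^{1/2}(\bR;L^2(I))=L^2(I;H^{1/2}(\bR)),\qquad X=\{u\in\sH:\ \pp_xu\in L^p(\bR\times I)\}.
\]
By Plancherel's theorem, $B(u,\psi)=\iint\pp_tu\,\psi$ extends to a bounded bilinear form on $\sH$. The Gagliardo form of the norm shows that $\|F(u)\|_\sH\le C\operatorname{Lip}(F)\|u\|_\sH$ when $F(0)=0$, also for vector-valued $u$.

We use two interpolation results. Let $\theta=p'/(2+p')$, so that $(1-\theta)/2=\gamma_*$ and $(1-\theta)/2+\theta/p=1/\nu$. For a Banach couple $(E_0,E_1)$, the values $u(0)$ of functions with $u\in L^2(\bR_+;E_0)$ and $u'\in L^p(\bR_+;E_1)$ form exactly the space $(E_0,E_1)_{\theta,\nu}$ \cite[\S1.8.2]{Triebel}. Moreover,
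\[
(H^{1/2}(\bR),L^p(\bR))_{\theta,\nu}=B^{\gamma_*}_{\nu,\nu}(\bR)=W^{\gamma_*,\nu}(\bR)
\]
by \cite[\S2.4.2]{Triebel}. For $I=\bR_+$ we therefore have
\begin{equation}\label{eq:trace}
\{u(\cdot,0):u\in X\}=W^{\gamma_*,\nu}(\bR).
\end{equation}

\subsection{Technical Lemmas}

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $S_\delta(z)=S(z/\delta)$.

\begin{lemma}\label{lem:half}
If $\rho$ is a finite-energy solution and $\chi\in C_c^\infty(0,T)$, then $\chi\rho_e\in X$. Consequently $\rho_e(\cdot,j)\in W^{\gamma_*,\nu}_{\rm loc}(0,T)$.
\end{lemma}

\begin{lemma}\label{lem:weight}
Let Assumption~\ref{ass} hold and let $J\subset(0,T)$ be compact. There are functions $A_e$, bounded between positive constants and with $A_e-1\in X$, such that at each vertex $j$ of type (a) or (b) the quotient $w_e(t,j)/A_e(t,j)$ is independent of $e$ for almost every $t\in J$.
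\end{lemma}

\begin{lemma}\label{lem:chain}
Let $I$ be bounded, let $W\in\sH$ be bounded, and let $A$ lie between positive constants with $A-1\in\sH$. Then for $\zeta\in C_c^\infty(\bR)$,
\[
\lim_{\delta\to0}B\big(W,\zeta S_\delta(W/A)\big)=-\iint\zeta'(t)\,W^+ .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
The continuity equation gives $M\in W^{1,1}((0,T)\times I_e)$ with $\pp_xM=\rho_e$ and $\pp_tM=-\phi_e$. Extend it to small $x<0$ by $M(t,x)=3M(t,-x)-2M(t,-2x)$, and similarly at the other end. The traces of $M$ and $\pp_xM$ match, so the extended density and flow satisfy the continuity equation and keep their integrability.

Multiplying the density by a smooth cutoff gives a bounded, compactly supported $u$ on $\bR^2$ that equals $\chi\rho_e$ on $\bR\times I_e$. It satisfies $\pp_xu\in L^p$ and $\pp_tu=F_0-\pp_xF_1$ with $F_0,F_1\in L^{p'}$. Let $u^\varepsilon$ be a mollification, and let $\mathcal H$ be the Hilbert transform in time, which is bounded on $L^p$. Then
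\[
\big\||\pp_t|^{1/2}u^\varepsilon\big\|_2^2=\Big|\iint\pp_tu^\varepsilon\,\mathcal Hu^\varepsilon\Big|
\le C\big(\|F_0\|_{p'}\|u\|_p+\|F_1\|_{p'}\|\pp_xu\|_p\big).
\]
Letting $\varepsilon\to0$ gives $u\in X$. The claim on traces follows from \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
We first write $w_e(t,j)=b_e(t)u(t)$, where $u$ is independent of $e$ and $b_e\in W^{\gamma_*,\nu}_{\rm loc}$ lies between positive constants.

For type (b), let $\rho^{(i)}$ be the solution that is bounded below. Take $b_e=\rho_e^{(i)}(\cdot,j)$ and $u=(\rho_j^{(2)}-\rho_j^{(1)})/\rho_j^{(i)}$, and use Lemma~\ref{lem:half}.

For type (a), take $u=\rho_j^{(2)}-\rho_j^{(1)}$ and $b_e=\int_0^1\pp_r\alpha_{ej}(t,\rho_j^{(1)}+yu)\,dy$. If $\omega(t,t')$ denotes the $C^1$ norm in \eqref{eq:reg}, then
\begin{align*}
c\,|\rho_j^{(i)}(t)-\rho_j^{(i)}(t')|&\le|\rho_e^{(i)}(t,j)-\rho_e^{(i)}(t',j)|+\omega(t,t'),\\
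|b_e(t)-b_e(t')|&\le\omega(t,t')+C\sum_{i=1,2}|\rho_j^{(i)}(t)-\rho_j^{(i)}(t')| .
\end{align*}
Lemma~\ref{lem:half} and \eqref{eq:reg} give $b_e\in W^{\gamma_*,\nu}_{\rm loc}$.

Say $c\le b_e\le C$ with $c\le1\le C$. Choose $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and $\chi=1$ on $J$. By \eqref{eq:trace}, $\chi(b_e-1)$ has an extension in $X$. Truncate it to $[c-1,C-1]$. Then multiply it by a compactly supported cutoff with values in $[0,1]$, equal to $1$ near $J\times\{j\}$ and to $0$ on the far half of the edge. Let $A_e-1$ be the sum of these functions over the ends of $e$ of type (a) or (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Put $z=W/A\in\sH$, $\Theta_\delta(z)=\int_0^zS_\delta$ and $R_\delta(z)=zS_\delta(z)-\Theta_\delta(z)$. If $W$ and $A$ are smooth in time, then $\pp_t(A\Theta_\delta(z))=S_\delta(z)\pp_tW-R_\delta(z)\pp_tA$, and so
\begin{equation}\label{eq:chain}
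B\big(W,\zeta S_\delta(z)\big)=-\iint\zeta'A\,\Theta_\delta(z)+B\big(A-1,\zeta R_\delta(z)\big).
\end{equation}
In general, mollify $W$ and $A$ in time. The first arguments of $B$ converge strongly in $\sH$. The second arguments are bounded in $\sH$ and converge in $L^2$, so they converge weakly in $\sH$. Hence \eqref{eq:chain} persists.

The derivative $R_\delta'(z)=zS_\delta'(z)$ is supported in $[0,\delta]$ and bounded independently of $\delta$. Thus $\zeta R_\delta(z)$ is bounded in $\sH$ and tends to zero uniformly, hence weakly in $\sH$. The last term of \eqref{eq:chain} tends to zero, while $A\Theta_\delta(z)\to W^+$ uniformly.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
Let $0\le\zeta\in C_c^\infty(0,T)$ and $J=\operatorname{supp}\zeta$. Take $\chi\in C_c^\infty(0,T)$ equal to $1$ near $J$, and take the weights of Lemma~\ref{lem:weight}. Set
\[
z_e=\chi w_e/A_e,\qquad \psi_e=\zeta S_\delta(z_e),\qquad \varphi=\phi^{(2)}-\phi^{(1)} .
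\]
For $t\in J$, the sign of $z_e(t,j)$ is that of $\rho_j^{(2)}-\rho_j^{(1)}$. Hence $\psi$ vanishes on $\cV\setminus\cS$. It is continuous at vertices of type (a) and (b).

The time mollifications of $\psi$ are admissible in \eqref{eq:weak}, because $W^{1,p}$ functions on an edge can be approximated by Lipschitz functions with the same end values. They converge to $\psi$ in $X$, and their vertex values converge boundedly almost everywhere. Subtracting the two weak formulations gives
\begin{equation}\label{eq:tested}
\sum_eB(\chi w_e,\psi_e)=\iint\varphi\,\pp_x\psi+\sum_{j\in\cS}V_j .
\end{equation}
Here $V_j=\int(q_j^{(2)}-q_j^{(1)})\psi(t,j)\,dt$ for types (a) and (b), and $V_j=\sum_{e\sim j}\int(\phi_{ej}^{(2)}-\phi_{ej}^{(1)})\psi_e(t,j)\,dt$ for type (c). In each case, dominated convergence gives
\[
V_j\to\int\zeta\,(q_j^{(2)}-q_j^{(1)})\mathbf 1_{\{\rho_j^{(2)}>\rho_j^{(1)}\}}\,dt\qquad(\delta\to0).
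\]
By Assumption~\ref{ass}(i),
\[
\varphi\,\pp_x\psi=\zeta S_\delta'(z)\,\frac{\varphi\,\pp_xw-z\varphi\,\pp_xA}{A}
\le C\zeta\,\mathbf 1_{\{0<z<\delta\}}\big(G+|\varphi||\pp_xA|\big).
\]
The last bracket is integrable, so the integral of the right side tends to zero. Applying Lemma~\ref{lem:chain} to the left side of \eqref{eq:tested}, we obtain
\[
-\int\zeta'\int_\Gamma w^+\le\sum_{j\in\cS}\int\zeta\,(q_j^{(2)}-q_j^{(1)})\mathbf 1_{\{\rho_j^{(2)}>\rho_j^{(1)}\}} .
\]
Since $t\mapsto\int_\Gamma w^+$ is continuous on $[0,T]$, this proves \eqref{eq:main}.
\end{proof}

\section{Proof of Sharpness}\label{sec:sharp}

We construct the deviation $w=\rho-1$ and its flow first, and define $f_e$ afterwards. A self-similar cascade collects many small pairs of positive and negative bumps into one larger pair. This requires large differences between the boundary values of the edges. We reduce these differences by passing the mass through many edges in small steps. Each refinement gains a factor of order $n$ and loses only a constant independent of $n$. This is why the exponent approaches $\gamma_*$ as $n$ grows.

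\subsection{Processes, Layers and Programs}

Let $n=18r$ with $r$ a positive integer. Each edge is $[0,1]$, with the center at $x=0$. A \emph{profile} is a Lipschitz function on $[0,1]$. Its \emph{height} is its value at $0$, its \emph{mass} is its integral, and it is \emph{$c$-flat} if it is constant on $[0,c]$. A \emph{state} is an $n$-tuple of profiles. It is \emph{level} if all its heights are equal.

\begin{definition}
A path is a Lipschitz function $w(s,x)$ on $[s_0,s_1]\times[0,1]$ whose flow $\phi(s,x)=\int_x^1\pp_sw(s,y)\,dy$ satisfies
\begin{equation}\label{eq:adm}
\phi\,\pp_xw\le0\ \text{ a.e.},\qquad \phi=0\ \text{ a.e. on }\{w=0\}.
\end{equation}
A process is an $n$-tuple of paths on a common interval, with constant total mass. Its cost is
\[
\sup|w|+\max_e\sup_s\|\pp_xw_e(s)\|_p+\sum_e\int\|\phi_e(s)\|_{p'}\,ds .
\]
\end{definition}

Let $P$ be $b$-flat. Adding a \emph{layer} of depth $b$, range $R$ and amplitude $z\in[-R,R]$ produces the profile
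\[
P(x)+\sgn(z)\min\{|z|,\,2R(1-x/b)^+\}.
\]
It is $b/2$-flat and has height $P(0)+z$. The $L^p$ norm of the gradient grows by at most $2Rb^{-1/p'}$. The added mass is the \emph{content} of the layer, and its derivative in $z$ lies in $[b/2,b]$.

Varying $z$ gives a path as long as the height is nonzero, because the flow is supported on the plateau at the vertex. A monotone change of the content by $y$ contributes at most $|y|b^{1/p'}$ to $\int\|\phi\|_{p'}\,ds$. We will stack layers, and we will move a layer or an underlying profile only when all layers above it have amplitude zero.

\begin{definition}
A transfer of size $y$ is a process on $[0,y]$ in which one edge gains mass at unit rate, one loses mass at unit rate, and the other profiles are fixed. It is $c$-regular if all its profiles are $c$-flat and all its heights are $1/c$-Lipschitz in $s$.

A $(c,D)$-block is a concatenation of at most $n$ $c$-regular transfers, such that all heights stay in one interval of length $D$ and at least $n/3$ edges stay fixed at one common height.

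A $(c,D,Q)$-program is a concatenation of at most $Q/(ncD)$ such blocks, of total size at most $Q$, whose first and last states are level.
\end{definition}

We now fix the parameters of the cascade, which depend only on $p$. Let $h=1/32$. Choose $0<\ell\le h/40$ such that $N=8/(h\ell)$ is an integer and $8(\ell/h)^{p-1}\le\frac12$. Put $b=\ell^2$, $\epsilon=1/(2N)$ and $\tau=\ell^ph^{2-p}$. Then
\begin{equation}\label{eq:scales}
N\tau\le\tfrac12,\qquad N\tau h^p\ell^{1-p}=N\tau\ell\,(h\ell/\tau)^{p'}=Nh^2\ell=\tfrac14 .
\end{equation}
For $0\le H\le1$ and $-\frac12\le g\le H$, define
\[
\Pi_{g,H}(x)=\min\big\{\max\{g,\,x/b-1\},\ H,\ (1-x)^+/b\big\},\qquad x\ge0 .
\]
This profile consists of a front plateau at height $g$, a rising wall, a rear plateau at height $H$, and a falling wall.

For $0\le i\le N$, let $P_i$ be the state with $\Pi_{0,i/N}$ on edge 1, $-\Pi_{0,i/N}$ on edge 2, and zero elsewhere. It is supported in $[\ell^2,1]$, and $P_0=0$. For a state that vanishes at $x=1$, extended by zero, put
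\[
(\cR P)_e(x)=h\,P_{\pi(e)}(x/\ell),\qquad \pi=(1\,3)(2\,4).
\]

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:refine}
Let $0<\eta\le\frac12$ and put
\[
c'=\frac{\eta c}{8n^{p'}},\qquad D'=\frac{720D}{n},\qquad Q'=240\,nQ .
\]
Suppose a $(c,D,Q)$-program has all heights at least $g_->2\eta D+D'$. Then there is a $(c',D',Q')$-program with the same first and last states and with all heights at least $g_--2\eta D-D'$. Its cost exceeds the old cost by at most $C\big(D(c')^{-1/p'}+Q'c^{1/p'}\big)$, with $C$ absolute. Each of its profiles agrees on $[c,1]$ with an old profile on the same edge.
\end{lemma}

\begin{lemma}\label{lem:link}
There is $M\ge2$, depending only on $p$, with the following property. For all large $n$, all integers $m\ge0$ and all $0\le i<N$, there is a process $\Lambda_i^m$ on $[0,1]$ from $P_i+\cR P_N$ to $P_{i+1}$ such that:
\begin{itemize}
\item[(i)] on the edges $e\ge3$ it vanishes for $x\ge\ell$;
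\item[(ii)] $|w_e|$, $\|\pp_xw_e(s)\|_p$ and $\|\phi_e(s)\|_{p'}$ are at most $C_nM^m$ for almost every $s$;
\item[(iii)] its heights satisfy $g_e=a_eg_n$, where the $a_e$ are Lipschitz, $a_e(0)=a_e(1)=1$, and
\[
|a_e-1|\le C_nM^mn^{-m},\qquad |\dot a_e|\le C_nM^mn^{m(1+p')} .
\]
\end{itemize}
The constant $C_n$ depends only on $n$ and $p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Put $d=D/r$, $\bar c=\eta c/2$ and $\mu=\bar cd$. Then $D'=40d$ and $4nc'\le\bar c$.

\emph{Step 1: filling the gaps between heights.}
Each block has $6r$ fixed edges at a common height $u$. Choose $3r$ of them, disjoint from those chosen for the preceding block. Let $I$ be the smallest interval containing all heights in the block.

There are at most $r$ integers $i\ne0$ with $u+id\in I$. Assign a separate pair of chosen edges to each. Give the first edge of the pair a layer of depth $\eta c$ and the second a layer of depth $c$, both of range $D$. In order of increasing $|i|$, transfer mass between the two layers until the first edge has height $u+id$. When the first amplitude is $z$, the second is $\lambda(z)$, where $\lambda$ is a fixed function with $\lambda(0)=0$ and Lipschitz constant at most $2\eta\le1$. Call the result the \emph{ladder} of the block.

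Build the first ladder and run the first block. Then build the second ladder, undo the first in reverse order, and run the second block. Continue in this way, and finally undo the last ladder. This process has the original end states, consists of $\bar c$-regular transfers, and has heights at least $g_--2\eta D$.

At every moment its sorted heights have gaps at most $d$. Indeed, the heights of a complete or partial ladder are joined to $u$ by steps of at most $d$, and $u$ is the height of an unused chosen edge. Except while the first ladder is being built or the last undone, some ladder is complete. Every point of its interval $I$ is within $d$ of one of its heights. This interval contains the heights of all edges without a ladder layer, and the value $u$ of any other ladder present. In the two exceptional periods the underlying state is level.

Cut all transfers into pieces of size at most $\mu$. A block contributes at most $n$ original transfers and $2r$ ladder transfers, and each of the latter has size at most $2r\mu$. Since $cD\ge4r\mu$, the number of pieces is at most
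\[
\frac Q\mu+(n+4r^2)\frac{Q}{ncD}\le\frac{2Q}{\mu}.
\]
Run the two moving edges of each piece one after the other. This gives at most $4Q/\mu$ single-edge paths, which we call \emph{strokes}. We call the resulting profiles the \emph{base}. During a stroke one base height changes by at most $d$. Before each stroke, the sorted base heights have gaps at most $2d$. The total base mass always differs from its initial value by at most $\mu$.

\emph{Step 2: carrying the mass.}
On each base profile place a layer of depth $\bar c$ and range $12d$, the \emph{tank}. Above it place a layer of depth $2c'$ and range $3nd$, the \emph{skin}. Let $\sigma(z)$ be the content of a skin of amplitude $z$, extended to $\bR$ with $c'\le\sigma'\le2c'$.

We say that the system \emph{rests at} edge $k$ if the skin of $k$ is zero and the total height of every other edge equals the base height of $k$. A \emph{hop} from $k$ to $k'$ with deposit $y$ consists of the following transfers.
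\begin{itemize}
\item[(H1)] Reduce the skin of $k'$ to zero, exchanging mass with the tank of $k$.
\item[(H2)] Exchange mass between the two tanks until the tank of $k$ has content $y$.
\item[(H3)] One at a time, adjust the skin of each edge other than $k'$ until its total height equals the base height of $k'$, exchanging mass with the tank of $k'$.
\end{itemize}
The system then rests at $k'$. Transfers of size zero are omitted.

Consider a stroke on edge $e$, and let $g_1,\dots,g_n$ be the base heights before it. The increasing function
\[
Z(u)=\sum_{a=1}^n\sigma(u-g_a)
\]
has a zero $u^*\in[\min g_a,\max g_a]$. Choose a \emph{home} edge $e_0\ne e$ with $|g_{e_0}-u^*|\le2d$. Following the sorted order, choose distinct edges $e_0,\dots,e_L,e$ whose consecutive base heights differ by at most $2d$. Put $y_i=Z(g_{e_i})-Z(g_{e_{i+1}})$. Since $Z'\le2nc'$,
\begin{equation}\label{eq:deposit}
|y_i|\le\mu,\qquad |Z(g_{e_0})|\le\mu .
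\end{equation}

Start at rest at $e_0$, with all other tanks empty, and proceed as follows.
\begin{itemize}
\item Hop along the list to $e_L$, leaving the deposit $y_i$ at $e_i$.
\item Reduce the skin of $e$ to zero, perform the stroke, and restore the total height of $e$ to $g_{e_L}$ with its skin. In all three transfers, exchange mass with the tank of $e_L$.
\item Hop back to $e_0$ with zero deposits.
\item Hop with zero deposit to the home of the next stroke, if that is a different edge.
\end{itemize}
The zero $u^*$ moves by at most $d$ during a stroke, by monotonicity of $\sigma$. So the base heights of the two homes differ by at most $5d$ at the time of the last hop.

Initially the base is level and all layers are empty, so the system rests at any edge. After the last return home the base is again level. All skins then vanish, and the one remaining tank is empty by conservation of mass.

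\emph{Step 3: the layers stay within their ranges.}
Consider a hop between $e_i$ and $e_{i+1}$, or the stroke itself (set $i=L$), or the hop to the next home (set $i=0$). Throughout the operation, the skin amplitudes $z_a$ satisfy
\begin{equation}\label{eq:skin}
|z_a-(g_{e_i}-g_a)|\le6d .
\end{equation}
It suffices to check this at the prescribed values of $z_a$, between which it moves monotonically. A skin is set to zero only on an edge with $|g_a-g_{e_i}|\le6d$. Otherwise $z_a$ is a target height, minus the current base height, minus the amplitude of a deposit. The current base height is within $d$ of $g_a$. In the first two cases the target is within $2d$ of $g_{e_i}$, and a deposit has amplitude at most $2d$ by \eqref{eq:deposit}. In the third case the target is within $5d$ and there are no deposits. This proves \eqref{eq:skin}, and hence $|z_a|\le2nd+6d\le3nd$.

By \eqref{eq:skin}, the total content of the skins differs from $Z(g_{e_i})$ by at most $12nc'd\le3\mu$. The deposits at $e_0,\dots,e_{i-1}$ sum to $Z(g_{e_0})-Z(g_{e_i})$. By conservation of mass and \eqref{eq:deposit}, the one or two tanks in use therefore hold a total of at most $5\mu$ in absolute value. In (H1) and (H3) one of the two holds at most $\mu$, and (H2) interpolates between these situations. So each holds at most $6\mu$, which needs amplitude at most $12d$.

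It follows that all total heights during the operation are within $19d$ of $g_{e_i}$. They lie in an interval of length $D'$ and are at least $g_--2\eta D-D'>0$. All the operations thus consist of $c'$-regular transfers.

\emph{Step 4: counting.}
The transfers (H1) and (H2) form a $(c',D')$-block, as do the three transfers of a stroke. Each half of (H3) is also a block, since at least $n/2-2\ge n/3$ edges stay at the old or the new common height.

An operation has size at most $24nc'd+7\mu\le13\mu$, and there are at most $2n$ operations per stroke. The total size is therefore at most $104nQ\le Q'$. The number of blocks is at most $24nQ/\mu\le Q'/(nc'D')$, because $nc'D'\le10\mu$.

Each new profile is an old one with at most three layers, of range at most $54D$ and depth between $c'$ and $c$. Each new path consists of the old path, run in pieces, together with pauses and layer motions. These motions move a total content of at most $2Q'$. The cost bound follows from the estimates for a single layer.
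\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
\emph{Step 1: a process with large height differences.}
The mass of $\Pi_{g,H}$ is
\[
b(g+g^2/2)+\big((1-b)H-bH^2\big).
\]
Its derivative in $g$ lies in $[b/2,2b]$, and its derivative in $H$ lies in $[\frac12,1]$. Under a Lipschitz variation of $(g,H)$, the flow vanishes on the falling wall and has the sign of $\dot H$ on the rising wall. We therefore obtain a path if $g\ne0$ almost everywhere and $\dot H\le0$ whenever $g<H$.

Put $\tilde\Pi_{g,H}(x)=h\Pi_{g/h,H/h}(x/\ell)$. We use the profiles
\[
w_1=\Pi_{g_1,H_1},\qquad w_2=-\Pi_{-g_2,H_2},\qquad w_3=\tilde\Pi_{g_3,H_3},\qquad w_4=-\tilde\Pi_{-g_4,H_4}.
\]
On each edge $e\ge5$ we use a layer over zero, of depth $b/n$, range $1$ and amplitude $g_e$.

Initially all $g_e=0$ and $H_3=H_4=h$. At every moment, $H_1$ is the maximum of $i/N$ and all values of $g_1$ so far. Likewise, $H_2$ is the maximum of $i/N$ and all values of $-g_2$ so far. The initial state is $P_i+\cR P_N$. Perform the following stages. In each, the parameter in the last column decreases so as to conserve mass.
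\begin{center}
\begin{tabular}{clc}
Stage & Prescribed motion & Compensation\\\hline
1 & all heights rise together from $0$ to $\epsilon$ & $H_3$\\
2 & $g_1$ rises to $(i+1)/N$ & $H_3$\\
3 & $g_1$ returns to $\epsilon$ & $H_4$\\
4 & all heights fall together to $-\epsilon$ & $H_4$\\
5 & $g_2$ falls to $-(i+1)/N$ & $H_4$\\
6 & $g_2$ returns to $-\epsilon$ & $H_3$\\
7 & all heights and $H_4$ go linearly to $0$ & $H_3$
\end{tabular}
\end{center}

In stages 1--6, each of $H_3$ and $H_4$ compensates a mass of at most $1/N+5b\le2/N$. The term $1/N$ comes from $H_1$ or $H_2$, and $5b$ bounds the contribution of the heights. Lowering $H_3$ or $H_4$ from $h$ to $h/2$ compensates at least $h\ell/4=2/N$. Hence $H_3,H_4\ge h/2\ge\epsilon$ in these stages, and all parameters are admissible.

In stage 7 the inequality $-g_4\le H_4$ is preserved. At its end $H_1=H_2=(i+1)/N$ and $H_4=0$. The total mass is zero, so $H_3$ decreases exactly to $0$. We have obtained a process that ends at $P_{i+1}$ and satisfies (i).

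\emph{Step 2: refinement.}
Stages 1, 4 and 7 are level. Stages 2--3 form a $(c_0,1,1)$-program with one block, where $c_0=b\ell/(2n)$, and its heights are at least $\epsilon$. Stages 5--6 form the negative of such a program, and \eqref{eq:adm} is invariant under a change of sign.

Take $\eta=\epsilon/16$ and $720/n\le\epsilon/8$. Apply Lemma~\ref{lem:refine} $m$ times to both programs. The successive parameters are
\[
c_j=c_0(\eta/8)^jn^{-jp'},\qquad D_j=720^jn^{-j},\qquad Q_j=240^jn^j .
\]
Since $\sum_j(2\eta D_j+D_{j+1})\le\epsilon/2$, the lemma applies each time, and the heights in the programs stay at least $\epsilon/2$ in absolute value.

In $D_jc_{j+1}^{-1/p'}$ and $Q_{j+1}c_j^{1/p'}$ the powers $n^j$ cancel. The whole process therefore has cost at most $C_nM_0^m$, where $M_0=5760/\eta$ is independent of $n$. Rescale its parameter interval to $[0,1]$. Then reparametrize it on $[0,1]$ proportionally to $\int_0^s(1+\sum_e\|\phi_e\|_{p'})$, which is a bi-Lipschitz change. This gives (ii), with $M_0$ in place of $M$.

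During the refined programs, $\phi_e(s,x)=\phi_e(s,0)-\dot g_ex$ on $[0,c_m]$. Hence $\|\phi_e\|_{L^1(0,c_m)}\ge|\dot g_e|c_m^2/4$, and H\"older's inequality gives
\[
|\dot g_e|\le4c_m^{-1-1/p'}\|\phi_e\|_{p'}\le C_nM_0^{3m}n^{m(1+p')} .
\]
Also $|g_e-g_n|\le D_m\le1$ and $|g_n|\ge\epsilon/2$. Put $a_e=g_e/g_n$ during these programs and $a_e=1$ elsewhere. These functions are continuous, since programs begin and end in level states. This proves (iii) with $M=M_0^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
\emph{Parameters.}
Let $\beta=1-\gamma(2+p')>0$, and define $\kappa>0$ by $M^{\kappa\max(p,p')}=2$. Since $M$, $\kappa$ and $\tau$ do not depend on $n$, we can fix $n$ so large that Lemma~\ref{lem:link} applies and
\[
\omega:=Mn^{-\beta}\le\tau^{1/\kappa}<1 .
\]
Put $m_k=m_0+\lfloor\kappa k\rfloor$, with $m_0$ to be chosen, and $T=N/(1-N\tau)$.

\emph{The cascade.}
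Call $[0,T)$ the interval of generation $0$. An interval of generation $k$ has length $T\tau^k$. Divide it into $N$ consecutive pairs of half-open intervals, indexed by $i=0,\dots,N-1$. Each pair consists of an interval of generation $k+1$, followed by a \emph{$k$-link} of length $\tau^k$. The intervals of generation $k$ have total length $T(N\tau)^k\to0$, so the links cover almost all of $[0,T]$.

Let $v_k=0$ outside the intervals of generation $k$. Inside such an interval, let $v_k=\cR^kP_i$ on the first member of the $i$th pair. On the following link $[t_0,t_0+\tau^k)$, let
\[
v_k(t)=\cR^k\Lambda_i^{m_k}\big((t-t_0)/\tau^k\big).
\]
Let $\phi_k$ be the flow of $v_k$ on the $k$-links, and zero elsewhere. The rescaling multiplies flows by $(h\ell/\tau)^k$. By Lemma~\ref{lem:link}(ii) and \eqref{eq:scales},
\[
\|v_k\|_\infty\le C(2h)^k,\qquad \iint\big(|\pp_xv_k|^p+|\phi_k|^{p'}\big)\le C2^{-k},
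\]
with $C$ independent of $k$. Thus $w=\sum_kv_k$ converges uniformly, $\pp_xw\in L^p$, and $\phi=\sum_k\phi_k\in L^{p'}$.

At the start of a $k$-link, $v_k$ jumps by $\cR^{k+1}P_N$ and $v_{k+1}$ jumps by the opposite amount. Hence $v_0+\dots+v_k$ jumps only at the starts of the $N^{k+1}$ $k$-links. These jumps tend to zero uniformly, so $w$ is continuous, with $w(0)=0$ and $w(T)=P_N$.

Between its jumps, $v_0+\dots+v_k$ satisfies \eqref{eq:mass} with flow $\phi_0+\dots+\phi_k$ and zero injections. Each jump has total mass zero, has $L^1$ norm at most $2(h\ell)^{k+1}$, and is supported within $\ell^{k+1}$ of the center. Together the jumps contribute at most
\[
2(Nh\ell^2)^{k+1}\operatorname{Lip}\psi=2(8\ell)^{k+1}\operatorname{Lip}\psi
\]
to \eqref{eq:weak}. Letting $k\to\infty$ shows that $(w,\phi)$ satisfies \eqref{eq:weak} with $q=0$.

We next check \eqref{eq:adm}. On a $k$-link, $v_j=0$ for $j>k$. For $j<k$, $v_j$ is constant in time and supported in $[\ell^{j+2},\ell^j]$ on the edges $\pi^j\{1,2\}$. The functions $v_k$ and $\phi_k$ are supported in $[0,\ell^k]$ on the edges $\pi^k\{1,2\}$, and in $[0,\ell^{k+1}]$ on the others. Whether $k-j$ is even or odd, these supports overlap in at most one point per edge. So $(w,\phi)$ inherits \eqref{eq:adm} from $(v_k,\phi_k)$.

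\emph{The compatibility laws.}
On each link, let $a_e$ be the rescaled and permuted function from Lemma~\ref{lem:link}(iii). Put $a_e=1$ elsewhere. Then $w_e(t,0)=a_e(t)w_n(t,0)$ almost everywhere. Interpolating the two bounds in (iii), we find that the $C^\gamma$ norm of $a_e-1$ on a $k$-link is at most
\[
C_n\tau^{-k\gamma}M^{m_k}n^{-m_k(1-\gamma)+m_k\gamma(1+p')}=C_n\tau^{-k\gamma}\omega^{m_k}\le C_n\omega^{m_0-1}.
\]
The links are disjoint and $a_e=1$ at their ends, so the same bound holds on $[0,T]$ up to a factor $2$. Choose $m_0$ to make it at most $\delta$.

Multiply $(w,\phi)$ by a small positive constant so that $|w|\le\frac12$. This changes neither $a_e$ nor \eqref{eq:adm}. Set $\rho_e=1+w_e$, with nodal density $1+w_n(t,0)$ at the center and $1$ at the leaves. The compatibility laws in (ii) hold.

\emph{The dissipation law.}
Where $w\ne0$, \eqref{eq:adm} gives a measurable sign $\varsigma\in\{\pm1\}$ with $\varsigma\,\pp_xw\ge0\ge\varsigma\phi$. There, put $\vartheta=\varsigma\sgn w$, $V=|\pp_xw|+|w|$, $Y=|\phi|+|w|$ and
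\[
F(t,x,\xi)=\sgn(\xi)\Big(Y\min\{|\xi|/V,1\}+\big((|\xi|-V)^+\big)^{p-1}\Big).
\]
Where $w=0$, put $\vartheta=0$ and $F=\sgn(\xi)|\xi|^{p-1}$. On each edge, define
\[
f(t,x,u,v)=F\big(t,x,v+\vartheta(u-1)\big)-\vartheta(u-1).
\]
This function is continuous in $(u,v)$ and strictly increasing in $v$. We have $f(t,x,1,0)=0$, so the constant $1$ is a solution. Where $w\ne0$,
\[
f(t,x,1+w,\pp_xw)=F(t,x,\varsigma V)-\varsigma|w|=\varsigma|\phi|=-\phi .
\]
Almost everywhere on $\{w=0\}$, both $\pp_xw$ and $\phi$ vanish. Hence $1+w$ is a second solution, and $w(T)$ takes both signs.

Finally, let $\Delta$ denote the difference between the values at two arguments $(u,v)$. Monotonicity of $F$ gives $(\Delta f+\vartheta\Delta u)(\Delta v+\vartheta\Delta u)\ge0$. Therefore
\[
\Delta f\,\Delta v\ge-|\Delta u|\big(|\Delta f|+|\Delta v|+|\Delta u|\big),
\]
which implies \eqref{eq:struct}.
\end{proof}

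\section{Discussion and Applications}\label{sec:app}

\subsection{Gas Networks with Switching Compressors}

Friction-dominated flow in an inclined pipe obeys
\[
\pp_xP(\rho)+\mathsf g(x)\rho=-\lambda(t,x)\,\phi|\phi|/\rho .
\]
Assume that the pressure law $P$ is a smooth increasing diffeomorphism of $(0,\infty)$, that the gravity term $\mathsf g$ is bounded and measurable, and that the friction coefficient $\lambda$ is measurable and lies between positive constants. Let $U\subset(0,\infty)$, so that vacuum is excluded.

With $f=-\phi$, the law reads $v=\Psi(u,f):=(\lambda f|f|/u-\mathsf gu)/P'(u)$. Since $\Psi$ increases in $f$,
\[
(f-\tilde f)(v-\tilde v)\ge(f-\tilde f)\big(\Psi(u,\tilde f)-\Psi(\tilde u,\tilde f)\big)\ge-C|u-\tilde u|\,|f-\tilde f|\,(1+\tilde f^2).
\]
This gives \eqref{eq:struct} with $p=3/2$ and $p'=3$. Flow reversals, where $f$ is not differentiable, are included.

A compressor with pressure ratio $a(t)$, bounded between positive constants, has $\alpha(t,r)=P^{-1}(a(t)P(r))$. For an ideal gas the vertex is of type (b), so Theorem~\ref{thm:order} applies to every measurable schedule. For a real gas it is of type (a) if the ratios have bounded variation or H\"older exponent above $1/5$.

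\subsection{Robust Control and Nodal Monitoring}

\begin{corollary}
Let $\cS=\cV$. Consider finite-energy solutions with the same initial density, such that Assumption~\ref{ass} holds for each pair.
\begin{itemize}
\item[(i)] Two such solutions satisfy $\|\rho(t)-\tilde\rho(t)\|_{L^1(\Gamma)}\le\sum_j\|q_j-\tilde q_j\|_{L^1(0,t)}$. In particular, equal injections give equal solutions.
\item[(ii)] Suppose that $q_j\le q_j^{(1)}$ at almost all times when $\rho_j>\rho_j^{(1)}$, and that $q_j\ge q_j^{(2)}$ at almost all times when $\rho_j<\rho_j^{(2)}$. Then $\rho^{(2)}\le\rho\le\rho^{(1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply \eqref{eq:main} in both directions and add. For (ii), apply it to the pairs $(\rho^{(1)},\rho)$ and $(\rho,\rho^{(2)})$. Both right sides are nonpositive.
\end{proof}

Part (ii) covers every injection with $q^{(2)}\le q\le q^{(1)}$, so the two-scenario reduction of \cite{MVZC} holds for these weak solutions. It also covers monitoring rules like the one proposed there, which reset an injection discontinuously when a nodal density reaches its envelope.

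\section{Conclusions}\label{sec:conc}

For bounded finite-energy flows with dissipation laws satisfying \eqref{eq:struct}, and for uniformly increasing $C^{1,1}$ compatibility laws, the critical H\"older exponent in time for order preservation on graphs is $(p-1)/(3p-2)$. At this exponent, order is preserved under the Sobolev condition \eqref{eq:reg}. Sharpness refers to the whole class of graphs and laws. We have not decided the endpoint H\"older class $C^{\gamma_*}$, nor whether less regularity suffices for a fixed vertex degree or for the gas law itself.

\end{document}
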